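# How Many Heads Is a Value Gate Worth? Lower Bounds and Constructions for One-Layer Token Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective Self-Attention multiplies each value embedding by a token-dependent scalar. Zhang et al. (2024) motivate this gate with a denoising task, in which a fraction $\alpha$ of the tokens carry the same one-hot vector in $\mathbb R^d$ and all tokens carry Gaussian noise of level $\sigma$. Their evidence is a single-head experiment. We study how many heads a single attention layer needs to do without the gate, at a context length where one gated head succeeds. In two regimes, the answer under squared error is $\sigma^4d$ up to logarithms.

- For a small constant $\alpha$ and $d^{-1/4}\le\sigma\lesssim1/\sqrt{\log d}$, softmax layers with value matrices of bounded operator norm and total rank $O(d)$ need $\widetilde\Theta(\sigma^4d)$ heads. At the top of this range, that is $d/\mathrm{polylog}\,d$ heads.
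- For $\alpha=1/d$ and $\sigma=d^{-a}$ with $1/6<a<1/4$, the count is $\Theta(\sigma^4d\log d)$ with no restriction on the weights, even if every head has an arbitrary query temperature and output gate. For $a>3/16$, this also holds for the normalized risk of Zhang et al.

The upper bounds come from an explicit vanilla layer, so they also limit how far the case for value gating on this task can be strengthened.

## 1 Introduction

An attention layer can keep an irrelevant token out of its output in two ways: it can give the token a low score, or it can shrink the token's value. Standard attention has linear values and must rely on the scores. Selective Self-Attention (SSA) [1] adds a scalar gate on each value, along with a temperature on each query.

Zhang et al. [1, §4.3] explain the value gate through a denoising task. They note that a linear value map cannot remove the noise, and they report that a gated head beats a vanilla head in dimension 8. This does not rule out doing the selection with the scores. The query in their task carries the signal, so suitable weights, a query temperature or a few more heads might make the gate unnecessary.

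We show that scores can replace the gate, and we quantify the cost. Suppose a head compares the query with a token on $b$ coordinates. A shared signal in those coordinates raises the score by 1, while noise moves it by about $\sigma^2\sqrt b$. One such head can therefore monitor about $\sigma^{-4}$ coordinates, and about $\sigma^4d$ heads cover the vocabulary. The main work is to show that dense weights and cancellation between heads do not improve on this count. Our contributions are as follows.

- **A limit on vanilla attention.** For any number of heads and any query-key weights, beating weighted averaging by a constant in squared error requires value matrices of total Frobenius norm $\widetilde\Omega(\sigma^2d)$, provided $\sigma^2d$ exceeds a polylogarithm (Theorem 1).
- **A limit on query selectivity.** For $H=o(\sigma\sqrt d)$ heads, we lower bound the squared error with arbitrary weights, query temperatures and output gates. If also $H=o(d^{1/4})$, we bound the normalized risk for every rule that turns the scores and the query into attention weights (Theorem 2).
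- **A construction without gates.** Pairs of heads with opposite scores match these bounds (Theorem 3). Corollary 1 gives the resulting head counts and their parameter ranges.

## 2 Related Work

**Gating and selectivity:** Output gates [2] and value gates [1, 3] improve language models. Wang [4] separates two of their effects experimentally, namely abstaining from a read and filtering individual tokens. Theorem 2 proves a separation of this kind on the task of [1]. Existing theory of gated attention concerns sample efficiency [5] and the curvature of representations [6].

**Attention as a denoiser:** Smart et al. [7] study denoising from a clean context. The closest work is that of Gabet et al. [8], who consider a two-component Gaussian mixture with an infinite noisy context. They show that two heads represent the Bayes denoiser exactly and that one generally does not. With an infinite context, averaging solves our task. The difficulty here comes from a finite context and a growing vocabulary. For classification with a fixed signal direction, attention beats pooling [9, 10]. In a single-location model, one head of a modified softmax per signal direction attains the Bayes risk [11]. In our construction, two heads serve about $\sigma^{-4}$ directions.

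**Lower bounds and techniques:** Head-count lower bounds are known under finite precision [12], for low-rank heads [13], and for Boolean functions [14]. We know of none for the present task. Our first proof combines the Gumbel-max trick with anti-concentration of Gaussian maxima [15]. Stability of the attended token also appears in [16], and Gaussian replacement for random attention layers in [17]. Our second proof uses a regularized form of operator scaling [18], together with the leverage-score argument familiar from lower bounds for linear sketches [19].

## 3 Methodology: The Denoising Task and Attention Layers

Throughout, $d,L\ge2$, $0<\alpha\le1/2$ and $d^{-1/2}\le\sigma\le1$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Denoising task** [1]. Draw $q$ uniformly from $[d]$. Set $s_L=1$ and draw $s_i\sim\mathrm{Bernoulli}(\alpha)$ for $i<L$. The tokens are
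$$x_i=s_ie_q+z_i,\qquad z_i\sim\mathcal N(0,\sigma^2I),$$
with all draws independent. The last token is the query. For an output $F\in\mathbb R^d$, define
$$\mathrm{MSE}(F)=\mathbb E\|e_q-F\|^2,\qquad \mathcal L(F)=2-2\,\mathbb E\cos(F),$$
where $\cos(F)=\langle e_q,F\rangle/\|F\|$ and $\cos(0)=0$. The second quantity is the normalized risk of [1]. The triangle inequality gives $\mathcal L\le4\,\mathrm{MSE}$.

**Definition 1.** An $H$-head layer has matrices $W_h,V_h\in\mathbb R^{d\times d}$, scores $\ell_{hi}=x_i^\top W_hx_L$, and output
$$F=\sum_{h=1}^HV_h\sum_{i=1}^La_{hi}x_i .$$
We consider three increasingly general rules for the weights.

- **Vanilla:** $a_h=\mathrm{softmax}(\ell_h+\phi_h)$, with fixed positional biases $\phi_h\in\mathbb R^L$.
- **Query-selective:** $a_h=\gamma_h(x_L)\,\mathrm{softmax}(\tau_h(x_L)\ell_h+\phi_h)$, with arbitrary real Borel functions $\tau_h,\gamma_h$.
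- **Score-based:** each $a_{hi}$ is an arbitrary real Borel function of $x_L$ and all $HL$ scores.

The last class includes sigmoid, linear and top-$k$ attention, and any mixing of scores across heads. We compare these layers with two baselines.

• **Averaging.** Define the signal-to-noise ratio
$$\rho=\frac{1+\alpha^2(L-1)}{\sigma^2d}.$$
A rescaled weighted average of the tokens has MSE $\frac1{1+\rho}+O(\frac1{\sigma^2d})$, as computed in Appendix A.2. For $\sigma^2d\gg1$, it needs $L$ of order $\sigma^2d/\alpha^2$.

• **The value-selective head.** We use the gate of [1] with uniform attention:
$$F_{\rm gate}=\frac vL\sum_i\mathbf 1\{\max_jx_{ij}\ge1/2\}\,x_i .$$

**Proposition 1.** If $\sigma^2\log(dL)\le1/100$, then some $0<v\le1/\alpha$ gives
$$\mathrm{MSE}(F_{\rm gate})\le\Big(1+\frac{\alpha L}{1+\sigma^2d}\Big)^{-1}+\frac Cd .$$

The gate thus needs only $L$ of order $\sigma^2d/\alpha$. We ask what it costs to obtain this saving without it.

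## 4 Theoretical Insights into Value Selectivity

All proofs are in the appendix.

### 4.1 The limits of vanilla attention

**Theorem 1.** Every vanilla layer, with any number of heads and any query-key weights, satisfies
$$\mathrm{MSE}(F)\ \ge\ \frac1{1+\rho}-\frac{C\log^3(dL)}{\sigma^2d}\Big(1+\sum_h\|V_h\|_F\Big).$$

The proof views a softmax head as selecting one random token. Removing the signal changes that selection with probability $\widetilde O(1/(\sigma^2\sqrt d))$, however large the query-key weights are. The head therefore behaves almost as it would on a Gaussian signal with the same second moments. For a Gaussian signal, weighted averaging is optimal.

### 4.2 The limits of query selectivity

Theorem 1 allows large value matrices to amplify small differences between heads. It also excludes query temperatures, which are powerful here: at the noise levels of Proposition 1, a function of $x_L$ can identify $q$ with high probability. The next result covers both possibilities.

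**Theorem 2.** Consider a sequence of tasks and $H$-head layers with $d\to\infty$ and $H^2=o(\sigma^2d)$. Fix $K\ge1$ and put
$$R=H\rho\,\exp\Big(\frac{KH}{\sigma^4d}\Big).$$

(a) If the layers are query-selective, then $\mathrm{MSE}(F)\ge\frac1{1+R}-\frac CK-o(1)$.

(b) If the layers are score-based and also $H^4=o(d)$, then $\mathcal L(F)\ge2-2\sqrt{\frac R{1+R}}-\frac CK-o(1)$.

The norms, ranks and precision of the weights are unrestricted.

**Comparison to averaging.** If in addition $H=o(\sigma^4d)$, letting $K$ grow gives these bounds with $R=H\rho$ and no $C/K$ term. In particular, for $\sigma\gg d^{-1/4}$, every single score-based head has
$$\mathcal L\ge2-2\sqrt{\rho/(1+\rho)}-o(1).$$
The plain average of the tokens has signal-to-noise ratio $\rho-O(1/(\sigma^2d))$ and attains this value. So naive averaging is asymptotically optimal among these heads. This is a rigorous high-dimensional counterpart of the comparison in [1, Table 2].

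**The factor $H$ is necessary.** Suppose $H$ divides $d$ and $\sigma^2\log(dL)\le1/100$. Let each head apply the weighted average to its own block of $d/H$ coordinates. Open only the output gate of the block containing the largest entry of $x_L$. This layer has MSE $\frac1{1+H\rho}+o(1)$, so part (a) is asymptotically exact in this setting when $H=o(\sigma^4d)$.

### 4.3 The benefits of paired heads

Partition $[d]$ into $\lceil d/b\rceil$ blocks of size at most $b$. For each block, let $\Pi$ be its coordinate projection. Let $J$ be diagonal, with entries $\pm1$ on the block, zeros elsewhere, and $|\mathrm{tr}\,J|\le1$. Give the block two heads without biases:
$$(W,V)=(\beta J,\ \Pi)\qquad\text{and}\qquad(W,V)=(-\beta J,\ \Pi).$$

The balanced signs stop the query from attending mainly to itself. The opposite scores ensure that one of the two heads is attracted to the signal. They also cancel the tendency of each head to reproduce the noise in the query.

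**Theorem 3.** If $b\in[d]$ and $0<\beta\sigma^2\le c$, this vanilla layer with $2\lceil d/b\rceil$ heads satisfies
$$\mathrm{MSE}(F)\le Ce^{C\beta^2(\sigma^2+\sigma^4b)}\Big(\frac{\sigma^2d}L+\frac{\sigma^2b}{\alpha L}+\frac{e^{-\beta}}\alpha\Big).$$

### 4.4 The number of heads that replace the gate

Say that a layer *solves* the task if its MSE is at most $1/10$.

**Corollary 1.** There is an absolute constant $A_0$ such that the following holds for large $d$. Let
$$d^{-1/4}\le\sigma\le\frac1{20\sqrt{\log d}},\qquad \alpha\in\Big\{\frac1{A_0},\frac1d\Big\},\qquad L=\Big\lceil \frac{A_0\sigma^2d}\alpha\Big\rceil .$$
One value-selective head solves the task. Without a value gate:

1. Let $\alpha=1/A_0$. Among vanilla layers with $\|V_h\|_{\rm op}\le A_0$ and $\sum_h\mathrm{rank}\,V_h\le2d$, the least number of heads that solves the task is between $c\sigma^4d/\log^6d$ and $C\sigma^4d$.
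2. Let $\alpha=1/d$ and $\sigma=d^{-a}$ with fixed $1/6<a<1/4$. With unrestricted weights, the least number is $\Theta_a(\sigma^4d\log d)$, for both vanilla and query-selective layers. If $a>3/16$, the same order is necessary and sufficient for $\mathcal L\le2/5$ in all three classes.
3. Let $\alpha=1/d$ and $\sigma\ge d^{-1/6}$. Every query-selective layer that solves the task has $\Omega(\sigma\sqrt d)$ heads.

In part 1, the gated head obeys the same norm and rank constraints.

## 5 Conclusions, Limitations, and Future Directions

In the regimes of Corollary 1(1) and 1(2), a value gate does the work of $\sigma^4d$ heads up to logarithms. In the second regime, query temperatures and output gates reduce this number by at most a constant factor.

**Future research.** We have not determined the count for unrestricted weights when $\alpha=1/d$ and $\sigma=d^{-a}$ with $0<a<1/6$. It lies between $\Omega(\sigma\sqrt d)$ and $O(\sigma^4d\log d)$. The loss in our proof comes from needing $r\gg m$ in Lemma 3 and $r\gg H$ in Step 1 of Appendix A.3.

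**Limitations.** The results concern representation by one attention layer, and say nothing about training. As in the task of [1], there is no feed-forward block. Such a block could solve the task by rounding the query.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\bar n=\mathbb E\sum_is_i\ge\alpha L$ and $y=1+\sigma^2d$. Set $v=L/(\bar n+y)\le1/\alpha$. Since $\mathrm{Var}\sum_is_i\le\bar n$, the estimator $(v/L)\sum_is_ix_i$ has MSE at most
$$\Big(\frac y{\bar n+y}\Big)^2+\frac{\bar ny}{(\bar n+y)^2}=\frac y{\bar n+y}.$$
It equals $F_{\rm gate}$ unless some $|z_{ij}|\ge1/2$. That event has probability at most $2dLe^{-1/(8\sigma^2)}\le2(dL)^{-11}$. The error of $F_{\rm gate}$ is at most $1+\sum_i\|x_i\|$, whose $L^4$ norm is at most $CL\sqrt d$. By Cauchy–Schwarz, the event contributes at most $C/d$. ∎

### A.2 Proof of Theorem 1

We use the following standard form of Gaussian anti-concentration.

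**Lemma 1.** Let $Y_i=\zeta_i+c_i$ for $i<L$, with independent standard Gaussians $\zeta_i$ and constants $c_i$, and let $Y_L=c_L$. For $\delta,\Lambda\ge0$, the probability that $\max_i\zeta_i\le\Lambda$ and the two largest $Y_i$ differ by at most $\delta$ is at most $2(1+\Lambda)\delta$.

*Proof.* The Gaussian density at $y$ is at most $(1+y_+)\,\mathbb P(\zeta\ge y)$. Hence, for every $y$,
$$\mathbb P(y\le\zeta\le y+\delta,\ \zeta\le\Lambda)\le(1+\Lambda)\delta\,\mathbb P(\zeta\ge y).$$
Apply this to each $i<L$, conditionally on the other variables, with $y$ the threshold at which $i$ wins. Summing over $i$ bounds the case of a winner $i<L$ by $(1+\Lambda)\delta$. If $L$ wins by at most $\delta$, lowering $c_L$ by $\delta$ reduces to that case. ∎

We also use two facts about a standard Gaussian vector $g$. For a nonzero matrix $A$, $y\ge1$ and $\epsilon>0$,
$$\mathbb P\big(|g^\top Ag-\mathrm{tr}A|>y\|A\|_F\big)\le2e^{-cy},\qquad \mathbb P\big(\|Ag\|\le\epsilon\|A\|_F\big)\le2\epsilon.\tag{1}$$
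The first is the Hanson–Wright inequality [20]. The second follows from Markov's inequality and $\mathbb E\exp(-\|Ag\|^2/(2\epsilon^2\|A\|_F^2))\le(1+\epsilon^{-2})^{-1/2}$.

**Step 1: two models.** Put $t=1/\sigma$ and rescale the tokens to $x_i=g_i+ts_iu$, with $g_i\sim\mathcal N(0,I)$. After rescaling $W_h$, the output is $F=\sigma\sum_hV_h\sum_ia_{hi}x_i$. Let $p_i=\alpha$ for $i<L$ and $p_L=1$. We compare two models:

- In the *true model*, $u=e_q$ and $s_i\sim\mathrm{Bernoulli}(p_i)$.
- In the *Gaussian model*, $u\sim\mathcal N(0,I/d)$ and $s_i=p_i$.

In both, $\mathbb Euu^\top=I/d$. Also, for every matrix $A$, each of $\|Au\|$, $\|A^\top u\|$ and $u^\top Au$ has $L^2$ norm at most $2\|A\|_F/\sqrt d$.

Let $n=\sum_ip_i^2$, so that $\rho=t^2n/d$. Put $\kappa=t/(d+t^2n)$, and note that $\kappa\le t/d$ and $\kappa^2n\le1/(4d)$. The residual of weighted averaging is
$$w=u-\kappa\sum_ip_ix_i=\omega u-\kappa G,\qquad \omega=1-\kappa t\sum_ip_is_i,\qquad G=\sum_ip_ig_i .$$
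In the Gaussian model, $\kappa\sum_ip_ix_i$ is the posterior mean of $u$. Thus $\mathbb E[w\mid x_1,\dots,x_L]=0$ in that model.

In both models, $\mathbb E\omega=1/(1+\rho)$ and $\mathrm{Var}\,\omega\le t^2/(4d)\le1/4$. Since $\kappa^2nd=\rho/(1+\rho)^2$,
$$\mathbb E\langle w,u\rangle=\frac1{1+\rho},\qquad \mathbb E\|w\|^2=\frac1{1+\rho}+\mathrm{Var}\,\omega .$$
The inequality $\|u-F\|^2\ge2\langle w,u-F\rangle-\|w\|^2$ now gives
$$\mathrm{MSE}(F)\ge\frac1{1+\rho}-\frac{t^2}{4d}-2\,\mathbb E\langle w,F\rangle .$$
It therefore suffices to prove, for one head $(W,V,\phi)$ in the true model, that
$$\Big|\mathbb E\sum_ia_iT_i\Big|\le C\log^3(dL)\,\frac{t^3\|V\|_F}d,\qquad\text{where } T_i=\langle w,Vx_i\rangle .\tag{2}$$

**Step 2: removing the signal from the scores.** Draw independent standard Gumbel variables $\xi_i$, and define
$$j=\arg\max_i\,(x_i^\top Wx_L+\phi_i+\xi_i),\qquad j_0=\arg\max_i\,(g_i^\top Wg_L+\phi_i+\xi_i).$$
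Given the tokens, $j$ has law $a$, so $\mathbb E\sum_ia_iT_i=\mathbb ET_j$. Let $\Lambda=C_0\sqrt{\log(dL)}$ with $C_0$ a large constant. We claim that in both models
$$\mathbb E|T_j-T_{j_0}|\le C\Lambda^6t^3\|V\|_F/d.\tag{3}$$

If $W=0$, then $j=j_0$, so assume $W\ne0$. For $i<L$ put $\zeta_i=g_i^\top Wg_L/\|Wg_L\|$. Expand
$$T_i=\omega\,(ts_i\,u^\top Vu+u^\top Vg_i)-\kappa\,(ts_i\,G^\top Vu+G^\top Vg_i).\tag{4}$$
The term $G^\top Vg_i$ is a quadratic form in $(g_1,\dots,g_L)$. Its matrix has trace $p_i\,\mathrm{tr}V$ and Frobenius norm $\sqrt n\|V\|_F$. By Gaussian tail bounds, (1) and a union bound, there is an event $\mathcal E$ of probability at least $1-(dL)^{-2}$ on which all of the following hold:

- $\max_i\zeta_i\le\Lambda$ and $\|Wg_L\|\ge e^{-\Lambda^2}\|W\|_F$.
- For every $i$, $|x_i^\top Wx_L-g_i^\top Wg_L|\le\Delta$, where
$$\Delta=t\Lambda(\|Wu\|+\|W^\top u\|)+t^2|u^\top Wu|.$$
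- For every $i$, $|T_i|\le U$, where
$$U=|\omega|\big(t|u^\top Vu|+\Lambda\|V^\top u\|\big)+\kappa\big(t\Lambda\sqrt n\|Vu\|+|\mathrm{tr}V|+\Lambda^2\sqrt n\|V\|_F\big).$$

Both $\Delta$ and $U$ depend only on $(u,s)$. Since $\omega$ is independent of $u$, Step 1 gives
$$\|\Delta\|_{L^2}\le C\Lambda t^2\|W\|_F/\sqrt d,\qquad \|U\|_{L^2}\le C\Lambda^2t\|V\|_F/\sqrt d .$$

On $\mathcal E$, having $j\ne j_0$ forces the two largest terms defining $j_0$ to be within $2\Delta$ of each other. Condition on $(u,s,g_L,\xi)$, divide these terms by $\|Wg_L\|$, and apply Lemma 1. Averaging over $g_L$ and $\xi$ yields
$$\mathbb P(j\ne j_0,\ \mathcal E\mid u,s)\le4(1+\Lambda)\Delta\;\mathbb E\frac{\mathbf 1\{\|Wg_L\|\ge e^{-\Lambda^2}\|W\|_F\}}{\|Wg_L\|}\le\frac{C\Lambda^3\Delta}{\|W\|_F}.$$
The last step integrates the second bound in (1).

The contribution of $\mathcal E$ to (3) is therefore at most $C\Lambda^3\,\mathbb E[U\Delta]/\|W\|_F\le C\Lambda^6t^3\|V\|_F/d$. For the complement, (4) gives $\|T_i\|_{L^2}\le Ct\|V\|_F/\sqrt d$. By Cauchy–Schwarz, the complement contributes at most $C\sqrt L\,t\|V\|_F\,d^{-1/2}(dL)^{-1}$. This proves (3).

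**Step 3: comparing the models.** The index $j_0$ is independent of $(u,s)$ and is unchanged when all $g_i$ change sign. The two middle terms of (4) are odd under this change, so they vanish in $\mathbb ET_{j_0}$. Hence
$$\mathbb ET_{j_0}=\frac{t\,\mathrm{tr}V}d\sum_i\mathbb P(j_0=i)\,\mathbb E[\omega s_i]-\kappa\,\mathbb E[G^\top Vg_{j_0}].$$
Only the factor $\mathbb E[\omega s_i]=p_i(1-\kappa tn)-\kappa tp_i\mathrm{Var}(s_i)$ depends on the model. The two values of $\mathbb ET_{j_0}$ thus differ by at most $\kappa t^2|\mathrm{tr}V|/d\le t^3\|V\|_F/d$.

In the Gaussian model, $\mathbb ET_j=0$ by Step 1. Applying (3) in each model proves (2). ∎

### A.3 Proof of Theorem 2

Again put $t=1/\sigma$ and $x_i=g_i+ts_ie_q$, absorbing the rescaling into the weights. Write $x=x_L$ and $g=g_L$. Orthonormality of matrices refers to the Frobenius inner product.

The first lemma removes the dominant output directions of a whole space of matrices at once. This is what allows arbitrary cancellation between heads.

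**Lemma 2.** Let $\mathcal A$ be a space of $d\times d$ matrices of dimension at most $m$, and let $r\ge1$. There is a symmetric matrix $0\preceq D\preceq I$ with $\|I-D\|_F^2\le mr$ such that every orthonormal family $(B_k)$ in $D\mathcal A$ satisfies $\sum_kB_kB_k^\top\preceq I/r$.

*Proof.* If $mr\ge d$, take $D=0$. Otherwise let $A_1,\dots,A_m$ span $\mathcal A$. For $\epsilon>0$, form $\tilde A_k$ by appending $m$ blocks of $d$ columns to $A_k$, with $\epsilon I$ in the $k$th block and zeros in the others. Then $\tilde A_k\tilde A_l^\top=A_kA_l^\top+\epsilon^2\delta_{kl}I$.

For positive definite $Y\in\mathbb R^{m\times m}$, define
$$Z(Y)=I+r\sum_{k,l}Y_{kl}\tilde A_k\tilde A_l^\top,\qquad f(Y)=\log\det Z(Y)-r\log\det Y.$$
We have $Z(Y)\succeq(1+r\epsilon^2\,\mathrm{tr}Y)I$. In terms of the eigenvalues $y_k$ of $Y$, this gives
$$f(Y)\ge\sum_k\Big[\frac dm\log(1+r\epsilon^2y_k)-r\log y_k\Big].$$
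Since $d/m>r$, each summand tends to $+\infty$ at both $0$ and $\infty$. So $f$ has a minimizer $Y$.

Put $D=Z(Y)^{-1/2}$. Stationarity says that $\langle D\tilde A_k,D\tilde A_l\rangle=(Y^{-1})_{kl}$. Thus the matrices $\tilde B_k=\sum_l(Y^{1/2})_{kl}D\tilde A_l$ are orthonormal, and their span contains every $D\tilde A_k$. The identity $DZ(Y)D=I$ becomes
$$D^2+r\sum_k\tilde B_k\tilde B_k^\top=I.\tag{5}$$

Let $\epsilon\to0$ along a subsequence on which $D$ and all $\tilde B_k$ converge. Orthonormality and (5) persist. The span of the limiting $\tilde B_k$ contains $D\mathcal A$, padded with zeros.

Taking traces in (5) gives $\|I-D\|_F^2\le\mathrm{tr}(I-D^2)=mr$. Any orthonormal family in $D\mathcal A$ extends to an orthonormal basis of that span. The sum $\sum_k\tilde B_k\tilde B_k^\top$ does not depend on the choice of orthonormal basis, so (5) gives the remaining claim. ∎

**Lemma 3.** Let $\mathcal A,m,r$ be as above. Let $\lambda$ be the squared length of the projection of $e_q$ onto $\{Ax:A\in\mathcal A\}$. There is an event $\mathcal E$, determined by $(q,x)$, such that
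$$\mathbb P(\mathcal E^c)\le\frac{Cm}r,\qquad \mathbb E[\lambda\mathbf 1_{\mathcal E}]\le\frac{Cm(r+t^2)}d .$$

*Proof.* Take $D$ from Lemma 2 and an orthonormal basis $(B_k)$ of $D\mathcal A$. The matrix $Q=\sum_kB_kB_k^\top$ satisfies $Q\preceq I/r$ and $\mathrm{tr}\,Q\le m$.

Let $S$ be the Gram matrix of the vectors $B_kg$, and let $P_q$ project onto $\mathrm{span}\{B_ke_q\}$. Then $\mathbb ES=I$, and
$$\mathbb E\|S-I\|_F^2\le2\sum_{k,l}\|B_k^\top B_l\|_F^2=2\,\mathrm{tr}\,Q^2\le\frac{2m}r,\qquad \mathbb E\sum_k\|P_qB_kg\|^2=\mathbb E\,\mathrm{tr}(P_qQ)\le\frac mr .$$
Let $\mathcal E$ be the event that $\|S-I\|_F\le1/4$ and $\sum_k\|P_qB_kg\|^2\le1/4$. Markov's inequality gives the stated bound on $\mathbb P(\mathcal E^c)$.

On $\mathcal E$, every $B\in D\mathcal A$ satisfies
$$\|Bx\|^2\ge\|(I-P_q)Bg\|^2\ge\tfrac12\|B\|_F^2 .$$
For $A\in\mathcal A$, it follows that $\|DA\|_F\le\sqrt2\|Ax\|$. Expanding $DA$ in the basis $(B_k)$ gives
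$$|\langle e_q,Ax\rangle|\le\Big(\|(I-D)e_q\|+\sqrt2\Big(\sum_k(e_q^\top B_kx)^2\Big)^{1/2}\Big)\|Ax\|.$$
The factor multiplying $\|Ax\|$ therefore bounds $\sqrt\lambda$ on $\mathcal E$. Finally, $\mathbb E\|(I-D)e_q\|^2\le mr/d$ and $\mathbb E(e_q^\top B_kx)^2\le(1+t^2)/d$. ∎

We now prove the theorem. Choose $k_d\to\infty$ so slowly that $k_dt^2H^2/d\to0$. For part (b), also require $k_dH^4/d\to0$. Every use of Lemmas 2 and 3 takes $r=k_dm$.

**Step 1: regularizing the values.** Apply Lemma 2 to $\mathrm{span}\{V_h\}$ with $m=H$. Then $\mathbb E\|(I-D)e_q\|^2=o(1)$, and
$$\|e_q-F\|\ge\|e_q-DF\|-\|(I-D)e_q\|,\qquad |\cos(F)|\le|\cos(DF)|+\|(I-D)e_q\|.$$
So we may replace each $V_h$ by $DV_h$ at a cost of $o(1)$. This keeps the layer in its class.

Let $(B_k)$ be an orthonormal basis of the new span, and put $\nu_q=\sum_k\|B_ke_q\|^2$. Then $\mathbb E\nu_q\le H/d$, and every $M$ in the span satisfies
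$$\|Me_q\|^2\le\nu_q\|M\|_F^2,\qquad \|M\|_{\rm op}^2\le\frac{\|M\|_F^2}{k_dH}.\tag{6}$$

**Step 2: decomposing the output.** Let $P$ project onto $\mathrm{span}\{W_hx\}$, and put $\lambda=\|Pe_q\|^2$. All attention weights are determined by $\mathcal G=(q,x,(Px_i)_{i<L})$.

Define $M_i=\sum_ha_{hi}V_h$ and $N^2=\sum_{i<L}\|M_i\|_F^2$. Then $F=F_0+F_1+F_2$, where
$$F_0=M_Lx+\sum_{i<L}M_iPg_i,\qquad F_1=t\sum_{i<L}s_iM_ie_q,\qquad F_2=\sum_{i<L}M_i(I-P)g_i .$$
Given $(\mathcal G,s)$, the vectors $F_0$ and $F_1$ are fixed. The vector $F_2$ is a centered Gaussian with covariance $\Sigma=\sum_{i<L}M_i(I-P)M_i^\top$. By (6) and $\mathrm{rank}\,P\le H$,
$$(1-1/k_d)N^2\le\mathrm{tr}\,\Sigma\le N^2,\qquad \|\Sigma\|_{\rm op}\le N^2/k_d.\tag{7}$$

**Step 3: what the scores reveal.** Given $\mathcal G$, the variables $s_i$ with $i<L$ are independent. Their means are $\pi_i=\alpha r_i/(1-\alpha+\alpha r_i)$, where $r_i$ is the likelihood ratio of $Px_i$ under $s_i=1$ versus $s_i=0$.

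These two Gaussian laws differ by a shift of length $t\sqrt\lambda$, so $\mathbb E[r_i\mid q,x,s_i=1]=e^{t^2\lambda}$. Since $\pi_i$ is concave in $r_i$, Jensen's inequality gives
$$\mathbb E[\pi_i^2\mid q,x]=\alpha\,\mathbb E[\pi_i\mid q,x,s_i=1]\le\alpha^2e^{t^2\lambda}.$$
Put $\bar R=d\nu_q\rho\,e^{t^2\lambda}$. By the definition of $\rho$,
$$t^2\nu_q\Big(1+\mathbb E\Big[\sum_{i<L}\pi_i^2\,\Big|\,q,x\Big]\Big)\le\bar R.\tag{8}$$

Apply Lemma 3 to $\mathrm{span}\{W_h\}$. It gives $\mathbb P(\mathcal E^c)\to0$ and $\mathbb E[t^2\lambda\mathbf 1_{\mathcal E}]\le Ct^4H/d+\epsilon_d$, with $0<\epsilon_d\to0$. Let $\mathcal E_K$ be the event $t^2\lambda\le Kt^4H/d+\sqrt{\epsilon_d}$. Markov's inequality and $\mathbb E\nu_q\le H/d$ give
$$\mathbb P(\mathcal E_K^c)\le C/K+o(1),\qquad \mathbb E[\bar R\,\mathbf 1_{\mathcal E_K}]\le(1+o(1))R.\tag{9}$$

**Step 4: part (a).** Condition on $(q,x)$, and write $\mathbb E'$ for the conditional expectation. The weights of a query-selective layer are now bounded, so all expectations below exist.

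For $i<L$, head $h$ depends on $g_i$ only through its component along $W_hx$. Hence $\mathbb E'[a_{hi}g_i]$ is a multiple of $W_hx$, and
$$\mathbb E'F-\mathbb E'F_1\in\mathrm{span}\{V_hx,\ V_hW_hx:h\le H\}.$$
Let $\eta$ be the length of the projection of $e_q$ onto this span. Lemma 3 with $m=2H$ shows that $\eta\to0$ in probability.

Put $y=(\mathbb E'N^2)^{1/2}$. Cauchy–Schwarz, (6) and (8) give
$$\|\mathbb E'F_1\|=t\Big\|\mathbb E'\sum_{i<L}\pi_iM_ie_q\Big\|\le\sqrt{\bar R}\,y.$$
The conditional bias of $F$ is therefore at least $(1-\eta-\sqrt{\bar R}\,y)_+$. By (7), its conditional variance is at least $(1-1/k_d)y^2$. Minimizing the sum of squared bias and variance over $y\ge0$ yields
$$\mathbb E'\|e_q-F\|^2\ge\Big(1-\frac1{k_d}\Big)\frac{(1-\eta)^2}{1+\bar R}.$$
By Jensen's inequality,
$$\mathbb E\frac1{1+\bar R}\ge\frac1{1+\mathbb E[\bar R\mathbf 1_{\mathcal E_K}]}-\mathbb P(\mathcal E_K^c).$$
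Together with (9), this proves (a).

**Step 5: part (b).** For any score-based layer,
$$F_0\in\mathrm{span}\{V_hx,\ V_hW_{h'}x:h,h'\le H\}.$$
Now let $\eta$ be the length of the projection of $e_q$ onto this larger span. Lemma 3 with $m=H(H+1)$ shows that $\eta\to0$ in probability. This is where $H^4=o(d)$ is used.

With $Y=F_0+F_1$, we have
$$|\langle e_q,Y\rangle|\le\eta\|Y\|+\min(\|F_1\|,\|Y\|).$$
If $N=0$, then $F=F_0$ and $|\cos(F)|\le\eta$. If $N>0$, condition on $(\mathcal G,s)$. Then (7) and Chebyshev's inequality give, uniformly in the conditioning,
$$\|F\|^2=(1+o_P(1))(\|Y\|^2+N^2),\qquad \langle e_q,F_2\rangle=o_P(1)\,N .$$

Put $\psi(y)=\sqrt{y/(1+y)}$ and $X=\|F_1\|^2/N^2$, with $X=0$ when $N=0$. The preceding bounds imply $|\cos(F)|\le\psi(X)+o_P(1)$. Since $|\cos(F)|\le1$, we obtain $\mathbb E|\cos(F)|\le\mathbb E\psi(X)+o(1)$.

Conditional independence of the $s_i$, Cauchy–Schwarz and (6) give
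$$\mathbb E[\|F_1\|^2\mid\mathcal G]\le t^2\nu_qN^2\Big(1+\sum_{i<L}\pi_i^2\Big).$$
So $\mathbb E[X\mid q,x]\le\bar R$ by (8). The function $\psi$ is increasing, concave and at most 1. Jensen's inequality and (9) yield
$$\mathbb E|\cos(F)|\le\mathbb E\psi(\bar R)+o(1)\le\psi(R)+C/K+o(1).\qquad∎$$

### A.4 Proof of Theorem 3

We use the original scaling. Let $\Gamma$ denote a factor $Ce^{C\beta^2(\sigma^2+\sigma^4b)}$, whose constant may grow from line to line. Different blocks write to orthogonal coordinates, so their squared errors add. Fix a block of size $b'\le b$ and condition on $(q,s)$.

**Step 1: comparison with noiseless weights.** Put
$$\theta=\frac{Jx_L}{\|Jx_L\|},\qquad \mu=\beta\sigma\|Jx_L\|,\qquad \zeta_i=\frac{\theta^\top z_i}\sigma\quad(i<L).$$
Given $x_L$, the $\zeta_i$ are independent standard Gaussians. The two heads have scores $\pm(\beta J_{qq}s_i+\xi_i)$, where
$$\xi_i=\beta J_{qq}s_iz_{Lq}+\mu\zeta_i\quad(i<L),\qquad \xi_L=2\beta J_{qq}z_{Lq}+\beta z_L^\top Jz_L .$$

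For a standard Gaussian $\zeta$ and $|y|\le1/4$, we have $\mathbb Ee^{y\zeta^2}\le e^{y+2y^2}$. We also have $|\mathrm{tr}J|\le1$, $\beta\sigma^2\le c$ and $\mu^2\le2\beta^2\sigma^2(1+\|\Pi z_L\|^2)$. Gaussian integration and Cauchy–Schwarz therefore give
$$\mathbb Ee^{k\xi_i}\le\Gamma\quad(|k|\le8),\qquad \mathbb E\mu^8\le\Gamma .$$

Let $\bar a^\pm=\mathrm{softmax}(\pm\beta J_{qq}s)$. The actual weights are
$$a_i^\pm=\frac{\bar a_i^\pm e^{\pm\xi_i}}{Z^\pm},\qquad Z^\pm=\sum_j\bar a_j^\pm e^{\pm\xi_j}.$$
Convexity gives $\mathbb E(Z^\pm)^{-8}\le\Gamma$. Hence, by Hölder's inequality,
$$\|a_i^\pm\|_{L^4}\le\Gamma\,\bar a_i^\pm.\tag{10}$$

**Step 2: the noise.** Write $\hat a_i=a_i^++a_i^-$, and write $\Pi z_i=\sigma\zeta_i\theta+z_i^\perp$ for $i<L$. The noise in the output of the block is
$$\hat a_L\Pi z_L+\sum_{i<L}\hat a_iz_i^\perp+\sigma\theta\sum_{i<L}\hat a_i\zeta_i .$$
Put $\delta=\|\bar a^+\|^2+\|\bar a^-\|^2$. Given $x_L$, the $z_i^\perp$ are independent centered Gaussians, independent of this block's weights. By (10), each of the first two terms has mean square at most $\Gamma\sigma^2b'\delta$.

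In the third term, the shifts $\pm\mu$ produced by the two heads cancel:
$$\sum_{i<L}\hat a_i\zeta_i=\frac{X^+}{Z^+}+\frac{X^-}{Z^-}+\mu(a_L^--a_L^+),\qquad X^\pm=\sum_{i<L}\bar a_i^\pm e^{\pm\xi_i}(\zeta_i\mp\mu).$$
Given $x_L$, the summands of $X^\pm$ are independent. They are centered because $\mathbb E[e^{\pm\mu\zeta}(\zeta\mp\mu)]=0$. Expanding the fourth power therefore gives
$$\mathbb E(X^\pm)^4\le3\Big(\sum_{i<L}(\bar a_i^\pm)^2\,\|e^{\pm\xi_i}(\zeta_i\mp\mu)\|_{L^4}^2\Big)^2\le\Gamma\delta^2 .$$
By Hölder's inequality and (10), the third term has mean square at most $\Gamma\sigma^2\delta$. So the noise of the block has mean square at most $\Gamma\sigma^2b'\delta$.

If the block does not contain $q$, it outputs only noise and $\delta=2/L$. All such blocks together contribute at most $\Gamma\sigma^2d/L$.

**Step 3: the block containing $q$.** By symmetry, assume $J_{qq}=1$. Let $n_1=\sum_is_i\ge1$ and $n_0=L-n_1$. The identity $\mathbb E[1/(1+\mathrm{Bin}(L-1,p))]=(1-(1-p)^L)/(pL)$ gives
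$$\mathbb E\frac1{n_1}\le\frac1{\alpha L},\qquad \mathbb E\frac1{1+n_0}\le\frac2L .$$
Since $\delta\le1/n_1+2/(1+n_0)$, the noise of this block contributes at most $\Gamma\sigma^2b/(\alpha L)$ after averaging over $s$.

The coefficient of the clean signal $e_q$ differs from 1 by
$$\sum_{s_i=1}a_i^--\sum_{s_i=0}a_i^+ .$$
By (10), this has conditional $L^2$ norm at most $\Gamma(m^-+m^+)$, where $m^\pm\in[0,1]$ are the corresponding sums of noiseless weights. They satisfy
$$m^+\le\frac{e^{-\beta}L}{n_1},\qquad m^-\le\frac{2e^{-\beta}L}{1+n_0}+\mathbf 1\{n_0=0\}.$$
Using $(m^\pm)^2\le m^\pm$ and averaging over $s$, the signal error contributes at most $\Gamma(e^{-\beta}/\alpha+2^{1-L})$. Finally, $2^{1-L}\le2/L\le2\sigma^2d/L$. Summing the contributions proves the theorem. ∎

### A.5 Proof of Corollary 1

Take $A_0\ge10$. For large $d$ we have $dL\le d^4$, so Proposition 1 applies. It gives MSE at most $1/(1+A_0)+o(1)\le1/10$.

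**Part 1.** Here $\rho\le1+o(1)$. By Theorem 1, solving the task requires $\sum_h\|V_h\|_F\ge c\sigma^2d/\log^3d$. The norm and rank constraints give $\sum_h\|V_h\|_F\le A_0\sqrt{2Hd}$, which proves the lower bound.

For the upper bound, use Theorem 3 with $\beta=2\log A_0$ and $b=\lfloor1/(\beta^2\sigma^4)\rfloor$. For large $d$, the MSE is at most $C/A_0$, with $C$ independent of $A_0$. Fix $A_0$ so that this is at most $1/10$. The layer has $O(\sigma^4d)$ heads, and its value matrices are projections of total rank $2d$.

**Part 2.** Fix $K$ so that the term $C/K$ in Theorem 2 is at most $1/2$. Put $\chi=H/(\sigma^4d)$. For $\alpha=1/d$ we have $\rho\le(1+A_0)/(\sigma^2d)$, so
$$R\le(1+A_0)\,\sigma^2\chi e^{K\chi}.\tag{11}$$
Suppose $\chi\le(a/K)\log d$. Then $R\to0$. Moreover, $H^2=o(\sigma^2d)$ when $a>1/6$, and $H^4=o(d)$ when $a>3/16$. In these ranges, Theorem 2 gives $\mathrm{MSE}\ge1/2-o(1)$ and $\mathcal L\ge3/2-o(1)$, respectively. This proves the lower bounds.

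For the upper bound, use Theorem 3 with $\beta=2\log d$ and $b=\lfloor\epsilon/(\sigma^4\log d)\rfloor$. The MSE is at most $Cd^{C\epsilon}d^{4a-1}$, which tends to zero for a small enough $\epsilon=\epsilon(a)$. Then $\mathcal L\to0$ as well. The layer has $O_a(\sigma^4d\log d)$ heads. This construction works for every $0<a<1/4$.

**Part 3.** If the claim failed, there would be a sequence of query-selective layers solving the task with $H=o(\sigma\sqrt d)$. Since $\sigma\ge d^{-1/6}$, this gives $\chi\to0$, and so $R\to0$ by (11). Theorem 2(a) then gives $\mathrm{MSE}\ge1/2-o(1)$, a contradiction. ∎
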